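\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathfrak M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}

\title{Structural latent dimension at growing rank:\\ stability of the margin and composite detection boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
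The structural dimension of a covariance matrix is the least number of factors needed when the residual may link each of $p$ variables to $d$ others. We study the Frobenius margin $\delta$ at which $T$ Gaussian observations distinguish dimension $r+1$ from dimension $r$, without assuming that the decomposition is identifiable. For $d\ge\sqrt p$, $2\le r\le cp/d$ and sufficiently large $T$ there are three different answers. Up to logarithms, $T\delta^2$ is $d^2$ if the loadings withstand row deletion, $rd^2$ for arbitrary loadings, and $pd$ if the residual must be positive semidefinite and may be singular. Factors already present can therefore multiply the cost of detecting the next one, and with only two of them the test can be as hard as estimating the whole covariance. For every rank bound $R$ and all $d\le cp$, we also determine up to logarithms the optimal squared width of simultaneous confidence bands for the margins. It is $\{Rp+d\min(Rd,p)\}/T$, and becomes $p(R+d)/T$ under the semidefinite constraint when $R\ge3$. The bands rest on a deterministic stability theorem for the margin.
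\end{abstract}

\section{Introduction}

Inference on the number of factors usually starts from a condition that singles out one decomposition of the covariance. The factors are taken to be pervasive \citep{BN}, or the loadings incoherent with the sparse residual \citep{CSPW,HKZ}. With a white residual and unrestricted loadings, the boundary for rank detection is $\sqrt{p/T}$ \citep{CMW}. At singular points even fixed-dimensional factor tests behave irregularly \citep{Drton}.

\citet{Fa} dispenses with uniqueness. He measures the need for a further factor by the distance to the class with one factor fewer, and poses the corresponding minimax testing problem. His bounds place the resolution of this margin between $1/\sqrt T$ and $p/\sqrt T$. The composite boundary, with both components unknown and with growing rank, is left open there and in \citet{Fb}, which adds computable lower bounds on the margin.

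We show that the boundary depends on two features that the tangent space at the true decomposition does not record. A distant decomposition may save one factor while using up residual links at order $rd$ variables. A singular residual may turn an undetectable shift of one eigenvalue into a margin $\sqrt{p/d}$ times larger. We construct both effects and give upper bounds that match them up to logarithms in the ranges stated below.

Several tools are borrowed. Lower bounds by moment matching come from \citet{LNS} and \citet{CL}. The three kinds of priors used here have counterparts for sparsity testing \citep{CV}, for a shifted null distribution \citep{KG} and for singular values \citep{TV}. The Fourier count in Section~\ref{sec:fourier} is that of \citet{Jin} and \citet{CV}. Lemma~\ref{lem:rows} averages the leverage inequality familiar from the incoherence literature, and our regularity condition is a quantitative form of the row-deletion condition of \citet{AR}.

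\paragraph{Results and organisation.}
\begin{enumerate}[leftmargin=1.5em]
\item Section~\ref{sec:main} gives the three boundaries for one further factor (Theorem~\ref{thm:one}) and the optimal resolution of all margins together (Theorem~\ref{thm:all}).
\item Section~\ref{sec:det} shows that, within the model, the margin is Lipschitz for a norm that depends on the residual through only order $Rd^2$ entries (Theorem~\ref{thm:stab}).
\item Section~\ref{sec:upper} derives confidence bands and tests. One test attains the exact order, logarithm included (Proposition~\ref{prop:fourier}).
\item Section~\ref{sec:lower} proves the lower bounds. The two effects above are Propositions~\ref{prop:compete} and~\ref{prop:heywood}.
\end{enumerate}

\paragraph{Notation.}
We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\lambda_j$ for the $j$th largest eigenvalue. A \emph{pattern of width $w$} is a symmetric set of matrix positions with at most $w$ in each row. The matrices $A_\Omega$, $A_{J\cdot}$ and $A_{JJ}$ keep the entries of $A$ in $\Omega$, in the rows $J$ and in $J\times J$, and vanish elsewhere. Throughout $\ell=\log p$ and $p$ is sufficiently large. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on the bound $\rho$ below, unless stated otherwise. The constant $c_0$ is small and $C_0$ is large.

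\section{Separated hypotheses and their boundaries}\label{sec:main}

Fix $\rho\ge5$. Let $\cL_r$ be the set of positive semidefinite $p\times p$ matrices of rank at most $r$ and operator norm at most $\rho$. Let $\cS_d$ be the set of symmetric matrices with at most $d$ nonzero off-diagonal entries per row. Put
\[
\M_{\le r}=\cL_r+\cS_d,\qquad D_r(Y)=\min_{Z\in\M_{\le r}}\|Y-Z\|_F,\qquad
\Theta_r=\{\Sigma\in\M_{\le r}:\rho^{-1}I\preceq\Sigma\preceq\rho I\}.
\]
A superscript $+$ on these and later symbols means that $\cS_d$ is replaced by its positive semidefinite members. \citet{Fa} uses the first class for the geometry and the second for the testing problem. The structural dimension is $\min\{r:D_r=0\}$. We observe $T$ independent $N(0,\Sigma)$ vectors, with joint law $P_\Sigma$ and sample second-moment matrix $\widehat\Sigma$.

\begin{definition}
For $r<R$, let $\delta(r,R)$ be the infimum of the $\delta$ for which some test of $\Theta_r$ against $\{\Sigma\in\Theta_R:D_r(\Sigma)\ge\delta\}$ has worst-case error probabilities summing to at most $1/3$. Set
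\[
\delta_r=\delta(r,r+1),\qquad \tau_R=\max_{r<R}\delta(r,R).
\]
Call $L\in\cL_{r+1}$ \emph{regular} if $\lambda_{r+1}(L_{JJ})\ge\frac12\lambda_{r+1}(L)$ whenever $|J^c|\le m_r:=28(r+1)(d+1)$. Define $\delta_r^{\rm reg}$ like $\delta_r$, keeping only the alternatives that have a decomposition with regular $L$. The null is not restricted.
\end{definition}

\begin{theorem}[one further factor]\label{thm:one}
Let $(r+1)(d+1)\le c_0p$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $T\ge(p+d^2)\ell$, then
\[p+d^2/\ell\ \lesssim\ T(\delta_r^{\rm reg})^2\ \lesssim\ p+d^2\ell .\]
\item If $T\ge(r+1)(p+d^2)\ell$, then
\[p+(r+1)d^2/\ell\ \lesssim\ T\delta_r^2\ \lesssim\ (r+1)(p+d^2)\ell .\]
Also $T\delta_r^2\le C_r(p+d^2\ell)$, with $C_r$ depending on $r$. If in addition $d\ge p^{1/2+\epsilon}$ and $T\le p^{1/\epsilon}$ for a fixed $\epsilon>0$, then, with constants depending on $\epsilon$ but not on $r$,
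\[T\delta_r^2\asymp\frac{(r+1)d^2}{\log p}.\]
\item If $r\ge2$ and $T\ge p^2\ell^3$, then
\[p+pd/\ell\ \lesssim\ T(\delta_r^+)^2\ \lesssim\ p(r+d)\ell .\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:bands} and~\ref{prop:fourier}. The lower bound in (i) is Proposition~\ref{prop:reg}. Its priors have positive definite residuals and $D_r^+\ge D_r$, so it also gives the term $p$ in (ii) and (iii). The other terms are $O(p)$ if $d<C_0\ell$, and otherwise follow from Propositions~\ref{prop:compete} and~\ref{prop:heywood}.
\end{proof}

For $d=p^{0.6}$ and $r=p^{0.2}$ the three values of $T\delta^2$ are $p^{1.2}$, $p^{1.4}$ and $p^{1.6}$, up to logarithms. For fixed $r\ge2$ and $d\le\sqrt{p/\ell}$, the boundary $\delta_r$ has exactly the white-noise order $\sqrt{p/T}$, whereas $\delta_r^+$ is larger by at least a factor of order $\sqrt{d/\ell}$.

\begin{theorem}[all margins]\label{thm:all}
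Let $1\le R\le p$, $3(d+1)\le c_0p$, $\psi=Rp+d\min(Rd,p)$ and $T\ge\psi\ell$. There is an estimator $\widetilde\Sigma$ such that, for every $\Sigma\in\Theta_R$, with probability at least $1-C/p$,
\begin{equation}\label{eq:band}
\max_r|D_r(\widetilde\Sigma)-D_r(\Sigma)|\le\varepsilon:=C\sqrt{\psi\ell/T}.
\end{equation}
Moreover $\psi/\ell^6\lesssim T\tau_R^2\lesssim\psi\ell$. If $R\ge3$ and $T\ge p^2\ell^3$, both statements hold for $D_r^+$, $\Theta_R^+$ and $\tau_R^+$ with $p(R+d)$ in place of $\psi$.
\end{theorem}

\begin{proof}
The upper bounds are in Proposition~\ref{prop:bands}. Theorem~\ref{thm:one}(ii) with $r+1=\min\{R,\lfloor c_0p/(d+1)\rfloor\}$ gives $T\tau_R^2\gtrsim d\min(Rd,p)/\ell$. This suffices if $d\min(Rd,p)>cRp/\ell$. Otherwise Proposition~\ref{prop:weak} supplies the term $Rp/\ell^6$. These priors have positive definite residuals, so the bounds apply to $\tau_R^+$. Theorem~\ref{thm:one}(iii) with $r=2$ adds the term $pd/\ell$.
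\end{proof}

Bands of half-width $\varepsilon$ and coverage $5/6$ imply $\tau_R\le2\varepsilon$, so the width in \eqref{eq:band} is optimal up to logarithms. On the event \eqref{eq:band}, the estimator $\widehat q=\min\{r:D_r(\widetilde\Sigma)\le\varepsilon\}$ does not exceed the structural dimension and satisfies $D_{\widehat q}(\Sigma)\le2\varepsilon$. It is exact whenever the last positive margin exceeds $2\varepsilon$.

\section{Deterministic stability of the margin}\label{sec:det}

\subsection{Exceptional rows}

A low-rank matrix may be concentrated on a sparse pattern, but only in a limited number of rows.

\begin{lemma}\label{lem:rows}
Let $N$ be symmetric of rank at most $k$, let $\Pi$ project onto its range, and let $\Omega$ be a pattern of width $w$. Put $\vartheta_i=\sum_{j:(i,j)\in\Omega}\Pi_{jj}$, $J=\{i:\vartheta_i\le1/2\}$ and $A=N_{J\cdot}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
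\item $\sum_i\vartheta_i\le kw$, $\ N_{ij}^2\le\Pi_{jj}\|N_{i\cdot}\|^2$, and $(1-\vartheta_i)\|N_{i\cdot}\|^2\le\|(N_{\Omega^c})_{i\cdot}\|^2$.
\item $|J^c|\le2kw$, $\ \|A\|_F^2\le2\|A_{\Omega^c}\|_F^2$, and $|A_\Omega|_1\le w\sqrt k\|A\|_F$.
\item Let $\Omega_1=\Omega\cap(J\times J)$, $\Omega_0=\Omega\setminus\Omega_1$ and $s=\min(4kw^2,pw)$. Then
\[|\Omega_0|\le s,\qquad\|N_{\Omega_1}\|_F\le\|N_{\Omega^c}\|_F,\qquad|N_{\Omega_1}|_1\le\sqrt s\,\|N_{\Omega^c}\|_F.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Pi_{jj}$ occurs in at most $w$ of the sums $\vartheta_i$, and $\tr\Pi\le k$. Apply Cauchy--Schwarz to $N_{ij}=\langle N_{i\cdot},\Pi e_j\rangle$ and sum over row $i$ of $\Omega$. This proves (i) and the first two claims of (ii). Next,
\[|A_\Omega|_1\le\sum_{i\in J}\sqrt{w\vartheta_i}\,\|N_{i\cdot}\|\le w\sqrt k\|A\|_F.\]
Part (iii) follows from (ii), together with $|\Omega|\le pw$ and Cauchy--Schwarz when $s=pw$.
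\end{proof}

\subsection{An exchange inequality and the stability theorem}

Call a pattern \emph{admissible} if it contains the diagonal and has width $d+1$. The distance from $M$ to $\cS_d$ is $f(M)=\min_\Gamma\|M_{\Gamma^c}\|_F$, the minimum being over admissible patterns. This is the $b$-matching problem of \citet{Fa}.

\begin{lemma}\label{lem:exchange}
Let $M=N+S$ with $N,S$ symmetric, $N$ of rank at most $k$ and $S$ supported on an admissible pattern $G$. Let $\Gamma$ attain $f(M)$, and define $s$ as above with $w=2d+1$. Then $|M_{G\setminus\Gamma}|_1\le4\sqrt s\,f(M)$.
\end{lemma}

\begin{proof}
Regard the patterns as graphs. A vertex of degree $d$ in $\Gamma$ meets at least as many edges of $\Gamma\setminus G$ as of $G\setminus\Gamma$. At each such vertex, assign distinct partners in $\Gamma\setminus G$ to the incident edges of $G\setminus\Gamma$. An edge $e\in G\setminus\Gamma$ has at most two partners, and every edge serves as a partner at most twice.

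Adding $e$ to $\Gamma$ and removing its partners gives an admissible pattern. Optimality and $M=N$ off $G$ therefore give $M_e^2\le\sum_{e'}N_{e'}^2$, and so $|M_e|\le\sum_{e'}|N_{e'}|$, where $e'$ runs over the partners of $e$.

Apply Lemma~\ref{lem:rows}(iii) to $\Omega=G\cup\Gamma$, for which $\|N_{\Omega^c}\|_F\le f(M)$. The edges with a partner in $\Omega_0$ occupy at most $2s$ positions and contribute at most $\sqrt{2s}f(M)$. The others contribute at most $2|N_{\Omega_1}|_1\le2\sqrt sf(M)$.
\end{proof}

Let $\cC_{k,s}$ be the set of sums of a matrix of rank at most $k$ and a matrix with at most $s$ nonzero entries; symmetry is not required. Given $R$, take $k=2R$, $w=2d+1$ and $s=\min(4kw^2,pw)$, and define the norms
\[
\|E\|_{k,s}=\sup\{\langle E,F\rangle:F\in\cC_{k,s},\ \|F\|_F\le1\},\qquad
\omega(E)=\|E\|_{k,s}+\sqrt s\,|E|_\infty .
\]

\begin{theorem}[stability]\label{thm:stab}
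Let $Y,Y'\in\M_{\le R}$ and $E=Y'-Y$. For every $L_0\in\cL_R$,
\[|f(Y'-L_0)-f(Y-L_0)|\le9\,\omega(E).\]
Consequently $\max_r|D_r(Y')-D_r(Y)|\le9\,\omega(E)$. In addition $\|E\|_F\le2\,\omega(E)+\sqrt{pw}\,|E|_\infty$.
\end{theorem}

\begin{proof}
Write $Y=L+S$ and $Y'=L'+S'$, with residuals supported on admissible patterns $G$ and $G'$. Apply Lemma~\ref{lem:rows}(iii) to $N=L'-L$ and $\Omega=G\cup G'$. We have $E_{\Omega^c}=N_{\Omega^c}$; let $a$ be its Frobenius norm. The matrix $N-N_{\Omega_0}$ belongs to $\cC_{k,s}$ and has norm at most $\sqrt2a$. Hence
\[
a^2=\langle N-N_{\Omega_0},E\rangle-\langle N_{\Omega_1},E\rangle\le a\big(\sqrt2\|E\|_{k,s}+\sqrt s|E|_\infty\big).
\]
This bounds $a$ and proves the last claim.

Put $M=Y-L_0$ and $M'=Y'-L_0$, and follow the three segments
\[M\ \longrightarrow\ M+E_G\ \longrightarrow\ M'-E_{G'\setminus G}\ \longrightarrow\ M'.\]
The middle increment is $E_{\Omega^c}$, so it changes $f$ by at most $a$. On the first segment, $M_t=(L-L_0)+(S+tE_G)$ satisfies the hypothesis of Lemma~\ref{lem:exchange}. The function $t\mapsto f(M_t)$ is a minimum of finitely many Lipschitz functions. At almost every $t$ its derivative is either zero or, for an optimal pattern $\Gamma$, equal to $\langle(M_t)_{G\setminus\Gamma},E\rangle/f(M_t)$. The modulus of this is at most $4\sqrt s|E|_\infty$. The same argument with $G'$ covers the third segment. The total change is at most $a+8\sqrt s|E|_\infty\le9\omega(E)$.

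For $r\le R$, minimise over $L_0\in\cL_r$. For $r>R$ both distances vanish.
\end{proof}

\subsection{Regular loadings}

\begin{lemma}\label{lem:regular}
Let $\Sigma=L+S$ with $L\in\cL_{r+1}$ regular and $S\in\cS_d$. Then $\frac13\lambda_{r+1}(L)\le D_r(\Sigma)\le\lambda_{r+1}(L)$. For every $\Sigma_0\in\M_{\le r}$, the difference $E=\Sigma-\Sigma_0$ satisfies
\[\lambda_{r+1}(L)\le4\{\|E\|_2+(2d+1)|E|_\infty\}.\]
\end{lemma}

\begin{proof}
Removing the last eigenvalue of $L$ gives $D_r(\Sigma)\le\lambda_{r+1}(L)$. Write $\Sigma_0=L_0+S_0$. Apply Lemma~\ref{lem:rows} to $N=L-L_0$ and the union $\Omega$ of the two residual patterns, with $k=2r+1$ and $w=2d+1$. Since $7kw\le m_r$, regularity and Weyl's inequality give $\lambda_{r+1}(L)\le2\|N_{J'J'}\|_2$ for every $J'$ omitting at most $7kw$ indices. The choice $J'=J$ gives $\lambda_{r+1}(L)\le2\sqrt2\|E\|_F$, hence the lower bound on $D_r$.

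Put $a=\|E\|_2+w|E|_\infty$, so that $\|N_{\Omega^c}\|_2\le a$. Then $\|A\|_F^2\le2\langle A,N_{\Omega^c}\rangle\le2\sqrt k\,a\|A\|_F$. Obtain $J'$ from $J$ by deleting the at most $4kw$ indices with $\|N_{i\cdot}\|^2>a^2/w$ and the at most $kw$ indices with $\Pi_{ii}>1/w$. On $J'\times J'$ we have $|N_{ij}|\le a/w$. The parts of $N_{J'J'}$ on and off $\Omega$ thus both have operator norm at most $a$.
\end{proof}

\section{Confidence bands and tests}\label{sec:upper}

\subsection{Bands from stability}

The two summands of a bounded element of $\cC_{k,s}$ need not be bounded, so we count sign patterns to cover this set. By the theorem of \citet{Warren}, $m$ real polynomials of degree at most two in $\nu$ variables take at most $(Cm)^\nu$ sign patterns.

\begin{lemma}\label{lem:net}
For $n\le p$ and $0<t\le1$, the $n\times n$ matrices in $\cC_{k,s}$ of Frobenius norm at most one have a $t$-net of log-cardinality at most $C(kn+s)\log(p/t)$.
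\end{lemma}

\begin{proof}
Fix the positions of the sparse part, in at most $n^{2s}$ ways. The entries are then polynomials of degree at most two in $2kn+s$ variables. Compare every entry with every point of a grid of mesh $t/n$ on $[-1,1]$, and keep one matrix for each resulting sign pattern.
\end{proof}

For $T\ge p$ and $\Sigma\preceq\rho I$, standard Gaussian bounds \citep{Ver} give, with probability at least $1-C/p$,
\begin{equation}\label{eq:noise}
\|\widehat\Sigma-\Sigma\|_2\le C\sqrt{p/T},\qquad|\widehat\Sigma-\Sigma|_\infty\le\eta:=C\sqrt{\ell/T}.
\end{equation}

\begin{proposition}\label{prop:bands}
The upper bounds of Theorems~\ref{thm:one} and~\ref{thm:all} hold, apart from the bound $(r+1)d^2/\ell$ treated in Section~\ref{sec:fourier}.
\end{proposition}

\begin{proof}
For Theorem~\ref{thm:one}(i), accept if some $\Sigma_0\in\M_{\le r}$ satisfies \eqref{eq:noise} in place of $\Sigma$, and apply Lemma~\ref{lem:regular}.

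For the other bounds, put $E=\widehat\Sigma-\Sigma$ and $n=\min(s,p)$. The sparse part of $F\in\cC_{k,s}$ lies in an $n\times n$ block $\cI\times\cI'$. The rest of $F$ consists of two blocks of rank at most $k$. Therefore
\[\|E\|_{k,s}\le2\sqrt k\|E\|_2+\max_{\cI,\cI'}\|E_{\cI\times\cI'}\|_{k,s}.\]
For fixed $F$ with $\|F\|_F\le1$, Bernstein's inequality gives $\langle E,F\rangle\le C(\sqrt{x/T}+x/T)$ with probability at least $1-e^{-x}$. Take a union bound over the blocks and over the nets of Lemma~\ref{lem:net} with $t=1/p$. This requires $x=C(kn+s)\ell\lesssim\psi\ell\le T$, and the approximation error is at most $\|E\|_F/p\le|E|_\infty$. With probability at least $1-C/p$ we obtain
\begin{equation}\label{eq:omega}
T\omega(E)^2\lesssim Rp+\{R\min(s,p)+s\}\ell\lesssim\psi\ell .
\end{equation}
For $R=r+1$ the middle expression is at most $C_r(p+d^2\ell)$.

Let $\widetilde\Sigma$ minimise $\omega(\cdot-\widehat\Sigma)$ over $\Theta_R$. Then $\omega(\widetilde\Sigma-\Sigma)\le2\omega(E)$, and Theorem~\ref{thm:stab} gives \eqref{eq:band}. For semidefinite residuals minimise over $\Theta_R^+$. The last claim of Theorem~\ref{thm:stab} has the form needed, provided the minimiser is also required to satisfy $|\widetilde\Sigma-\widehat\Sigma|_\infty\le\eta$, a constraint that $\Sigma$ meets on the event \eqref{eq:noise}. It yields $T\|\widetilde\Sigma-\Sigma\|_F^2\lesssim p(R+d)\ell$, and $D_r^+$ is $1$-Lipschitz. In each case the test rejects when the estimated distance exceeds the error bound.
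\end{proof}

\begin{remark}[only singular residuals matter]
Suppose that the null residuals satisfy $S_0\succeq I/4$. Then the first display of Theorem~\ref{thm:one}(ii) holds also for the margin $D_r^+$. The lower-bound priors obey this restriction. For the upper bound, accept if some null $L_0+S_0$ is within $\varepsilon$ of $\widehat\Sigma$ in the norm $\omega$. On the event \eqref{eq:omega}, acceptance gives $f(\Sigma-L_0)\le18\varepsilon$. The residual attaining this distance is within $20\varepsilon$ of $S_0$ in operator norm, so it is positive semidefinite if $\varepsilon\le1/80$. For larger $\varepsilon$ use $D_r^+\le\rho$ on $\Theta_{r+1}^+$.
\end{remark}

\subsection{A test of exact order}\label{sec:fourier}

In this subsection $d\ge p^{1/2+\epsilon}$ and $p\le T\le p^{1/\epsilon}$, and constants may depend on $\epsilon$. Set $\gamma=\epsilon/10$ and $u^2=2\rho^2/(\gamma T\ell)$, so that $\eta^2/u^2\asymp\ell^2$. Let $\sigma_{ij}^2=\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2$, with plug-in estimate $\widehat\sigma_{ij}^2$. For $|t|\le1$ put
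\[
\chi_{ij}(t)=e^{\mathrm it\Sigma_{ij}/u},\qquad
\widehat\chi_{ij}(t)=\exp\{\mathrm it\widehat\Sigma_{ij}/u+t^2\widehat\sigma_{ij}^2/(2Tu^2)\}.
\]
Write the data matrix as $Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $\mathcal A$ be the event that \eqref{eq:noise} holds and $\|Z\|_2\le3\sqrt T$. Its probability is at least $1-C/p$.

\begin{lemma}\label{lem:fourier}
Let $\mu_{ij}$ be fixed complex measures on $[-1,1]$ of total variation at most $a_{ij}$. For $x\ge1$, on $\mathcal A$ and outside an event of probability $4e^{-x}$,
\[
\Big|\sum_{i,j}\int(\widehat\chi_{ij}-\chi_{ij})\,d\mu_{ij}\Big|\le p^\gamma\big(\|a\|_F\sqrt x+|a|_1/\sqrt p\big).
\]
\end{lemma}

\begin{proof}
Define $\widetilde\chi$ like $\widehat\chi$ with the true variances. Then $|\widetilde\chi_{ij}|\le p^{\gamma/2}$, and $|\widehat\chi_{ij}-\widetilde\chi_{ij}|\le Cp^{\gamma/2}\ell^{3/2}T^{-1/2}$ on $\mathcal A$. The entry $\widehat\Sigma_{ij}$ averages $T$ independent variables with variance $\sigma_{ij}^2$ and bounded third absolute moment. Expanding the logarithm of their characteristic function gives $|E\widetilde\chi_{ij}-\chi_{ij}|\le CT(uT)^{-3}\le C\ell^{3/2}T^{-1/2}$.

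On the convex set $\{\|Z\|_2\le3\sqrt T\}$ the map $Z\mapsto\widehat\Sigma$ is $CT^{-1/2}$-Lipschitz in Frobenius norm. Hence $\sum\int\widetilde\chi_{ij}d\mu_{ij}$ is $Cp^{\gamma/2}\sqrt\ell\|a\|_F$-Lipschitz there. Compose it with the projection onto this set, which changes its mean by at most $2p^{\gamma/2}|a|_1e^{-T/2}$. Gaussian concentration for the real and imaginary parts completes the proof.
\end{proof}

\begin{proposition}\label{prop:fourier}
Under these conditions, and with $(r+1)(d+1)\le c_0p$, we have $T\delta_r^2\lesssim(r+1)d^2/\ell$.
\end{proposition}

\begin{proof}
\emph{The test.} Let $h(x)=1-\int_{-1}^1(1-|t|)e^{\mathrm itx}dt=1-4\sin^2(x/2)/x^2$. Then
\[c\min(x^2,1)\le h(x)\le\min(x^2,1),\qquad1-h(x)\le4/x^2.\]
For a symmetric matrix $L$ write $M=\Sigma-L$ and
\[H_i(L)=\sum_{j\ne i}h(M_{ij}/u),\qquad\Phi_{ij}(L)=\sin(M_{ij}/u)\mathbf 1_{i\ne j}.\]
These are affine in $\chi$; replacing $\chi$ by $\widehat\chi$ defines $\widehat H_i$ and $\widehat\Phi$. Put $k=2r+1$ and $\xi=p^{1/2+2\gamma}$. Take a Frobenius $u$-net of $\cL_r$ of log-cardinality at most $Ckp\ell$. Accept if some net point $L$ satisfies:
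\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item each row of $\widehat\Sigma-L$ has at most $d$ off-diagonal entries of modulus above $2\eta$;
\item $\max_i\widehat H_i(L)\le d+\xi$;
\item $\|\widehat\Phi(L)\|_2\le2d$.
\end{enumerate}
For any one fixed $L$, with probability $1-o(1)$,
\begin{equation}\label{eq:fixed}
\max_i|\widehat H_i(L)-H_i(L)|\le\xi/2,\qquad\|\widehat\Phi(L)-\Phi(L)\|_2\le Cp^{1/2+\gamma}\le d/2 .
\end{equation}
The first bound is Lemma~\ref{lem:fourier} for each row, with $x=2\ell$. For the second use $a_{ij}=|z_iz_j|$ and $x=Cp$, with $z$ in a $1/4$-net of the unit sphere. Under the null, the net point nearest to the low-rank part satisfies (a) on $\mathcal A$, and has $H_i\le d+1$ and $\|\Phi\|_2\le d+1$. The test therefore accepts with probability $1-o(1)$.

\emph{Row tails.} Now let $\Sigma=L_1+S\in\Theta_{r+1}$. On $\mathcal A$, a net point can pass (a) only if each row of $M$ has at most $d$ off-diagonal entries of modulus above $3\eta$. Fix a net point with this deterministic property and put $N=L_1-L$. Let $t_i^2$ be the sum of the squared off-diagonal entries in row $i$ of $M$, omitting the $d$ largest. Keeping the pairs that are among the $d$ largest in both of their rows shows that $D_r(\Sigma)^2\le2\sum_it_i^2$. Moreover
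\begin{equation}\label{eq:tails}
t_i^2\le\sum_{j\ne i}\min(N_{ij}^2,9\eta^2),\qquad t_i^2\le C_1du^2+C_1\eta^2\max(H_i-d,0).
\end{equation}
The first inequality holds because $M=N$ off the support of $S$. For the second, let $z\le3\eta$ be the larger of $u$ and the $(d+1)$st largest modulus. Each of the $d$ largest entries has $1-h\le4u^2/z^2$, and each other entry has $M_{ij}^2\le Cz^2h(M_{ij}/u)$. Thus $t_i^2\le Cz^2(H_i-d+4du^2/z^2)$.

\emph{Rows with large tails.} Put
\[\cB=\{i:t_i^2>2C_1du^2\},\qquad y=\sum_{i\in\cB}\sum_{j\ne i}\min(1,N_{ij}^2/u^2).\]
For $i\in\cB$, \eqref{eq:tails} gives $H_i-d\ge cd/\ell^2\ge4\xi$. Row $i$ contributes at most $d+CH_i$ to $y$, so $y\le C\ell^2\sum_{\cB}(H_i-d)$. Apply Lemma~\ref{lem:fourier} to
\[\sum_{i\in\cB}\big\{(\widehat H_i-H_i)(L)-(\widehat H_i-H_i)(L_1)\big\}.\]
Here $a_{ij}=2\min(1,|N_{ij}|/u)$ for $i\in\cB$ and $j\ne i$, and $|a|_1\le p\|a\|_F=2p\sqrt y$. The choice $x=Ckp\ell$ covers all net points at once. Using \eqref{eq:fixed} at $L_1$, we find that (b) implies
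\[\sum_{i\in\cB}(H_i-d)\le2\xi|\cB|+Cp^\gamma\sqrt{ykp\ell}.\]
The first term on the right is at most half the left side. Hence $y\le Ckp^{1+2\gamma}\ell^5$, and so $\eta^2y\le kd^2u^2$.

\emph{The remaining rows.} Within $\cB^c\times\cB^c$, let $\Omega$ consist of the diagonal, the support of $S$ and the positions with $|M_{ij}|>u$. Its width is at most $Cd$. Lemma~\ref{lem:rows}, applied to this block of $N$, gives $J\subseteq\cB^c$ with $|\cB^c\setminus J|\le Ckd$, and $A=N_{J\times\cB^c}$. Since $x\sin x\ge x^2/2$ on $[-1,1]$,
\[\langle A,\Phi\rangle\ge\|A\|_F^2/(4u)-C\sqrt k\,d\|A\|_F.\]
Condition (c) and Lemma~\ref{lem:fourier}, with $a_{ij}=|A_{ij}|$ and $x=Ckp\ell$, give
\[\langle A,\Phi\rangle\le\big(2\sqrt k\,d+Cp^\gamma\sqrt{kp\ell}\big)\|A\|_F\le C\sqrt k\,d\|A\|_F.\]
Thus $\|A\|_F^2\le Ckd^2u^2$. Use the first bound of \eqref{eq:tails} and the symmetry of $N$ for the rows in $\cB\cup J$, and the definition of $\cB$ for the other rows. This gives
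\[\sum_it_i^2\le18\eta^2y+\|A\|_F^2+Ckd\cdot du^2\le Ckd^2u^2 .\]
Outside an event of probability $o(1)$, acceptance therefore implies $D_r(\Sigma)^2\le Ckd^2/(T\ell)$.
\end{proof}

\section{Detection floors}\label{sec:lower}

We use two priors on $\Sigma$. The sum of the errors of any test is at least one, minus the total variation distance between the two mixtures, minus the prior probabilities of missing the respective hypotheses. A matrix that is not positive definite is assigned the law $P_I$.

\subsection{Priors with matching moments}

\begin{lemma}\label{lem:moments}
Let $K\ge1$ and $0<\pi\le1/2$. There are probability measures $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $K$ and $\nu_0(\{0\})\ge1-\pi$, that have any one of the following properties:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item both are supported on $[0,1]$, and $\nu_1$ on $[\pi/(4K^2),1]$;
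\item $\nu_1$ is supported on $\{|x|\ge\sqrt\pi/(2K)\}$;
\item $\nu_1(\{\pi/(2K)\})\ge1-\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a polynomial of degree at most $K$. (i) Put $a=\pi/(4K^2)$. Markov's inequality $\sup_{[0,1]}|q'|\le2K^2\sup_{[0,1]}|q|$ gives $|q(0)|\le(1+\pi)\sup_{[a,1]}|q|$. By the Hahn--Banach and Riesz theorems, $q(0)=\int q\,d\mu$ for all such $q$ and a signed measure $\mu$ on $[a,1]$ of norm at most $1+\pi$. Normalise $\delta_0+\mu_-$ and $\mu_+$. (ii) Map these measures by $x\mapsto\pm\sqrt x$ with a fair sign. (iii) Put $a=\pi/(2K)$. Bernstein's polynomial inequality gives $|q(a)-q(0)|\le\pi\sup_{[-1,1]}|q|$. Represent $q(a)-q(0)$ by a measure $\mu$ of norm at most $\pi$, and normalise $\delta_0+\mu_+$ and $\delta_a+\mu_-$.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $\Sigma_0\succeq I/4$ and $0\le K\le T$, and let $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $K$. Suppose that either
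\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $H=e_ie_j^\top+e_je_i^\top$ with $i\ne j$, and $B=\frac1{100}\sqrt{K/T}$; or
\item $H=vv^\top$, where $v$ has independent fair entries $\pm n^{-1/2}$ on $n\le T$ given coordinates, and $B=\frac1{100}\sqrt{n/T}$.
\end{enumerate}
Then the mixtures of $P_{\Sigma_0+BxH}$ under $x\sim\nu_0$ and $x\sim\nu_1$ are within $2^{-K}/7$ in total variation.
\end{lemma}

\begin{proof}
Under $P_{\Sigma_0}$, the likelihood ratios of $\Sigma_0+A$ and $\Sigma_0+A'$ have inner product $\det(I-\Sigma_0^{-1}A\Sigma_0^{-1}A')^{-T/2}$. With $H'$ an independent copy of $H$, put
\[F(z)=E\det(I-zB^2\Sigma_0^{-1}H\Sigma_0^{-1}H')^{-T/2}=\sum_jF_jz^j.\]
We use $|1-t|^{-T/2}\le e^{T|t|}$ for complex $|t|\le1/2$. In case (i), $(\Sigma_0^{-1}H)^2$ has two nonzero eigenvalues, both at most $16$. In case (ii) the only nonzero eigenvalue is $(v^\top\Sigma_0^{-1}v')^2\le16$, and $v^\top\Sigma_0^{-1}v'$ is sub-Gaussian with variance proxy $16/n$. In both cases $F$ is analytic and bounded by $2e^K$ on $|z|\le100$. By Cauchy's estimate,
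\[4\,\mathrm{TV}^2\le\sum_jF_j\Big(\int x^jd(\nu_0-\nu_1)\Big)^2\le8e^K\sum_{j>K}100^{-j},\]
which implies the claim.
\end{proof}

From now on $K=\lceil5\ell\rceil$ and $B=\frac1{100}\sqrt{K/T}$. Our priors add at most $p^2$ independent terms to a fixed matrix. Replace these terms one at a time, conditioning on the others. By Lemma~\ref{lem:tv}, the two mixtures are within $o(1)$ in total variation if at each step the conditioned matrix is $\succeq I/4$ with probability at least $1-p^{-3}$. We then call the priors \emph{indistinguishable}.

We also need a standard fact of the type introduced by \citet{Kashin}.

\begin{lemma}\label{lem:kashin}
There is $c_1\in(0,1/2)$ such that, for each $n$, some orthogonal $n\times n$ matrix $Q$ satisfies $\|(Qy)_{\cI'}\|\le\|y\|/2$ whenever $|\cI|,|\cI'|\le c_1n$ and $y\in\operatorname{span}(\mathbf 1,e_i:i\in\cI)$.
\end{lemma}

\begin{proof}
The claim is trivial if $c_1n<1$. Otherwise take $Q$ Haar distributed. For unit vectors $x,y$, the event $|x^\top Qy|>1/4$ has probability at most $2e^{-n/32}$. The index sets and $1/4$-nets of the two subspaces give at most $\exp\{Cc_1n\log(e/c_1)\}$ pairs $(x,y)$. A union bound applies for small $c_1$.
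\end{proof}

\subsection{The floor for regular loadings}\label{sec:shift}

Fix $V\subset\{1,\dots,p\}$ with $|V|=\lfloor p/2\rfloor$, and let $v=|V|^{-1/2}\mathbf 1_V$. Suppose $(r+1)(d+1)\le c_0p$. For any $j\le r$, the first $j$ columns of a matrix from Lemma~\ref{lem:kashin} give $X\in\mathbb R^{p\times j}$, supported on $V^c$, with
\begin{equation}\label{eq:X}
X^\top X=I,\qquad\|X_{\cI\cdot}\|_2\le1/2\quad\text{for }|\cI|\le m_r.
\end{equation}

For $d\ge C_0\ell$ take the measures of Lemma~\ref{lem:moments}(iii) with $\pi=d/(100|V|)$. Let $\Xi$ be symmetric, supported on $V\times V$, with zero diagonal and independent entries $Bx_{ij}$ above it, where $x_{ij}\sim\nu_0$ or $\nu_1$. Put
\[\theta=\frac{Bd}{200K}\asymp\frac d{\sqrt{T\ell}}.\]
The entries of $\theta vv^\top$ on $V\times V$ equal $B\pi/(2K)$. By Chernoff's bound, each of the following fails with probability at most $pe^{-d/300}\le p^{-3}$.
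\begin{itemize}[leftmargin=1.5em]
\item Under $\nu_0$, $\Xi$ has at most $d/50$ nonzero off-diagonal entries per row.
\item Under $\nu_1$, the same holds for $\Xi-\theta vv^\top$.
\item At any step of the replacement, at most $d/50$ entries per row lie outside $\{0,B\pi/(2K)\}$, so $\|\Xi\|_2\le Bd$.
\end{itemize}

\begin{proposition}\label{prop:reg}
Under the conditions of Theorem~\ref{thm:one}(i), $T(\delta_r^{\rm reg})^2\gtrsim p+d^2/\ell$. This holds even if all residuals are $\succeq I/4$.
\end{proposition}

\begin{proof}
Let $X$ have $r$ columns. If $0<t\le1$ and $v'$ is $v$ with any changes of sign, then $XX^\top+tv'v'^\top$ is regular by \eqref{eq:X}. Its sum with any residual has margin at least $t/3$, by Lemma~\ref{lem:regular}.

Compare $I+XX^\top$ with $I+XX^\top+tv'v'^\top$, with random signs and $t=\frac1{100}\sqrt{|V|/T}$. Lemma~\ref{lem:tv}(ii), with no moments matched, bounds the total variation by $1/7$. This gives the term $p$, which suffices if $d<C_0\ell$.

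Otherwise use $\Sigma=I+XX^\top+\Xi$. Since $Bd\le1/4$, the priors are indistinguishable. With probability $1-o(1)$ the first lies in $\Theta_r$, and the second has the regular low-rank part $XX^\top+\theta vv^\top$.
\end{proof}

\subsection{Competing decompositions}

The next lemma gives a matrix whose rank can be lowered by changing the diagonal, but only by changing a fixed fraction of it.

\begin{lemma}\label{lem:pair}
Let $m=\max(2r,1)$. There are positive semidefinite $m\times m$ matrices $A_0,A_1$, of ranks $r$ and $r+1$ and norms at most $5/2$, such that $A_1-A_0$ is diagonal, $A_1-A_0\succeq-I/2$, and
\[\lambda_{r+1}((A_1)_{JJ})\ge1/338\qquad\text{whenever }|J^c|\le c_1m/2.\]
\end{lemma}

\begin{proof}
For $r=0$ take $A_0=0$ and $A_1=1$. Otherwise let $Q$ be the $r\times r$ matrix of Lemma~\ref{lem:kashin}, let $a=r^{-1/2}\mathbf 1$, and put
\[
A(t)=\begin{pmatrix}tI+aa^\top&Q^\top\\Q&t^{-1}I-\frac12Qaa^\top Q^\top\end{pmatrix},\qquad A_0=A(1),\quad A_1=A(1/2).
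\]
In a suitable orthonormal basis, $A(t)$ has $r-1$ blocks $\left(\begin{smallmatrix}t&1\\1&1/t\end{smallmatrix}\right)$ and one block $\left(\begin{smallmatrix}t+1&1\\1&1/t-1/2\end{smallmatrix}\right)$. This gives the ranks, and shows that the nonzero eigenvalues of $A_0$ and $A_1$ lie in $[1/2,5/2]$. Also $A_1-A_0=\operatorname{diag}(-I/2,I)$.

The range of $A_1$ consists of the vectors $(x,Qy)$ with $y=2x+ta$, $t\in\mathbb R$. Delete index sets $\cI$ and $\cI'$, each of size at most $c_1r$, from the two halves of such a vector, and let $z$ be the norm of what remains. Then $y$ is within $2z$ of $\operatorname{span}(a,e_i:i\in\cI)$. Hence $\|y\|=\|Qy\|\le z+\|y\|/2+2z$, so $\|y\|\le6z$. Restricting $ta=y-2x$ to $\cI^c$ gives $|t|\le16z$, and then $\|x\|\le11z$. The whole vector has norm at most $13z$, which yields the bound $\frac12\cdot13^{-2}$.
\end{proof}

\begin{proposition}\label{prop:compete}
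Under the conditions of Theorem~\ref{thm:one}(ii), if $d\ge C_0\ell$, then $T\delta_r^2\gtrsim(r+1)d^2/\ell$. This holds even if all residuals are $\succeq I/4$.
\end{proposition}

\begin{proof}
\emph{The priors.} Put $n=\lfloor d/2\rfloor$. Call $mn\le c_0p$ of the variables \emph{inner} and the others \emph{outer}. On the inner variables set $L_j=A_j\otimes n^{-1}\mathbf 1_n\mathbf 1_n^\top$ for $j=0,1$. Join each inner variable to $d$ outer variables, taken in cyclic order. In the resulting bipartite graph $\Gamma$, the outer degrees are at most $2mnd/p+1\le d$.

Let $W$ be symmetric, with independent entries $Bx_e$ on the edges of $\Gamma$ and zeros elsewhere. Use the measures of Lemma~\ref{lem:moments}(ii) with $\pi=1/4$, and let
\[\Sigma=L_1+(I+W)=L_0+(I+L_1-L_0+W).\]
We always have $\|W\|_2\le Bd\le1/4$. The priors are thus indistinguishable, and both residuals in the display are $\succeq I/4$.

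Under $\nu_0$, with probability at least $1-pe^{-d/8}$, every inner row of $W$ has at most $d/2$ nonzero entries. The matrix $L_1-L_0$ is block diagonal with blocks of size $n$, so the second decomposition puts $\Sigma$ in $\Theta_r$. Under $\nu_1$ the first decomposition puts $\Sigma$ in $\Theta_{r+1}$, and $|W_e|\ge u:=B/(4K)$ on every edge of $\Gamma$.

\emph{The margin.} We show that $D_r(\Sigma)^2>\zeta mndu^2$ under $\nu_1$, for a small absolute constant $\zeta$. This has the required order. Suppose instead that some $L\in\cL_r$ and $S\in\cS_d$ satisfy
\[\delta^2:=\|\Sigma-L-S\|_F^2\le\zeta mndu^2.\]
Apply Lemma~\ref{lem:rows} to $N=L_1-L$, of rank at most $2m$, and to the union of $\Gamma$, the support of $S$ and the diagonal. It gives $J$ with $|J^c|\le12md$ and $\|N_{J\cdot}\|_F^2\le2\delta^2$.

At most $12md(2mnd/p+1)\le\zeta mnd$ edges of $\Gamma$ have their outer end outside $J$, provided $c_0$ is small. Any other edge $e$ of $\Gamma$ with $S_e=0$ satisfies $u^2\le2N_e^2+2(\Sigma-L-S)_e^2$. There are at most $6\delta^2/u^2\le6\zeta mnd$ such edges. Thus $S$ spends at least $(1-7\zeta)mnd$ of the total inner degree budget $mnd$ on $\Gamma$. It has at most $7\zeta mnd$ nonzero off-diagonal entries in the inner block.

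Delete the at most $7\sqrt\zeta mn$ inner variables whose rows contain more than $\sqrt\zeta d$ of these entries. Apply Lemma~\ref{lem:rows} again to the remaining inner block, now with width $\sqrt\zeta d+1$. We obtain a set $J'$ of inner variables, omitting at most $C\sqrt\zeta mn$ of them, with $\|N_{J'J'}\|_F\le\sqrt2\delta$. Since $L$ has rank at most $r$,
\[\lambda_{r+1}((L_1)_{J'J'})\le\sqrt2\,\delta .\]
The nonzero eigenvalues of $(L_1)_{J'J'}$ are those of $F^{1/2}A_1F^{1/2}$, where the diagonal matrix $F$ lists the fraction of each block kept in $J'$. For small $\zeta$, all but $c_1m/2$ of these fractions are at least $1/2$. Lemma~\ref{lem:pair} then gives $\sqrt2\delta\ge1/676$. This contradicts $\delta^2\lesssim(r+1)d^2/(T\ell)\le\ell^{-2}$.
\end{proof}

\subsection{Singular residuals}

\begin{lemma}\label{lem:schur}
Let $L\succeq0$ have rank at most $r$. Let $U,Y\in\mathbb R^{p\times j}$ have operator norms at most $C$ and satisfy $Y^\top U=I$. If $\|LY-U\|_F\le\delta\le c$, then $\|L-UU^\top-L''\|_F\lesssim\delta$ for some $L''\succeq0$ of rank at most $r-j$.
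\end{lemma}

\begin{proof}
The matrix $Y^\top LY$ and its inverse are within $C\delta$ of $I$ in Frobenius norm. Hence $LY(Y^\top LY)^{-1}Y^\top L$ is within $C\delta$ of $UU^\top$. It equals $L^{1/2}\Pi L^{1/2}$, where $\Pi$ projects onto the $j$-dimensional range of $L^{1/2}Y$. Take $L''=L^{1/2}(I-\Pi)L^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:heywood}
Under the conditions of Theorem~\ref{thm:one}(iii), if $d\ge C_0\ell$, then $T(\delta_r^+)^2\gtrsim pd/\ell$.
\end{proposition}

\begin{proof}
\emph{The priors.} Use $V,v,\Xi,\theta$ from Section~\ref{sec:shift}, and let $X$ have $r-2$ columns. By \citet{Friedman}, for large $p$ there is a $20$-regular graph on $V$ whose nontrivial adjacency eigenvalues have modulus at most $10$. Its normalised Laplacian $\Lambda$ satisfies $\Lambda v=0$, and its other eigenvalues lie in $[1/2,3/2]$.

Put $n=\lfloor0.9d\rfloor$. Choose three disjoint blocks of size $n$, the first in $V$ and the others in $V^c$. Let $a_1,a_2,a_3$ be their normalised indicator vectors and $g=(a_1+a_2+a_3)/2$. Under both priors, $v^\top\Xi v$ has the same mean $\mu$, with $|\mu|\le Bd$, and variance at most $2B^2\pi=o(\theta^2)$. Define
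\[
\Delta=\Xi+(\theta/2-\mu)I_V,\qquad L_*=vv^\top+XX^\top+gg^\top,\qquad\Sigma=L_*+\Lambda+\Delta+I_{V^c}.
\]
The condition on $T$ gives $Bd\le d/(p\ell)$. Since $\Lambda+vv^\top\succeq I_V/2$, the priors are indistinguishable. Under either prior, with probability $1-o(1)$, the spectral bounds on $\Sigma$ hold, the degree bounds of Section~\ref{sec:shift} hold, and
\[\|\Delta\|_2\le3Bd,\qquad\theta/4\le v^\top\Delta v\le3\theta/4.\]
We work on this event. For small $c_0$ we have $\|\Delta\|_2^2\le\theta/16$.

\emph{The null.} For $x=tv+y$ supported on $V$, with $y\perp v$,
\[x^\top(\Lambda+\Delta)x\ge\theta t^2/4-2\|\Delta\|_2|t|\|y\|+\|y\|^2/4\ge0.\]
Under $\nu_0$ the residual $\Sigma-L_*$ has degree at most $20+d/50$, so $\Sigma\in\Theta_r^+$.

\emph{The alternative.} Under $\nu_1$ put $L'=L_*+\theta vv^\top$ and $S'=\Sigma-L'$. Then $L'$ has rank at most $r$, and $S'$ has degree at most $d/25$, but
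\begin{equation}\label{eq:neg}
v^\top S'v\le-\theta/4.
\end{equation}
One further factor restores semidefiniteness. Let $Z=\frac1{12}a_1a_1^\top-\frac14(a_2a_2^\top+a_3a_3^\top)$. In the basis $a_1,a_2,a_3$,
\[gg^\top-Z=\frac14\begin{pmatrix}2/3&1&1\\1&2&1\\1&1&2\end{pmatrix},\]
which is positive semidefinite of rank two. So $L'-Z\in\cL_{r+1}$ and $S'+Z\in\cS_d$. On $V^c$ we have $S'+Z\succeq\frac34I$. On $V$, the smallest eigenvalue of $I-vv^\top+a_1a_1^\top$ is at least $(a_1^\top v)^2/2=n/(2|V|)$. That of $S'+Z$ is therefore at least $n/(24|V|)-4Bd>0$. Hence $\Sigma\in\Theta_{r+1}^+$.

\emph{The margin.} Let $L\in\cL_r$ and $S\in\cS_d^+$ attain $\delta=D_r^+(\Sigma)$. We may assume $\delta\le c$, since $pd/(T\ell)\le1$. We first show that $N=L'-L$ satisfies $\|N\|_F\lesssim\delta$.

The union $\Omega$ of the diagonal and the supports of $S$ and $S'$ has width $w\le1.2n$, and $\|N_{\Omega^c}\|_F\le\delta$. Take $J$ from Lemma~\ref{lem:rows} and remove the three blocks from it. Then $|J^c|\le4rw+3n\le m_r$ and $\|N_{J\cdot}\|_F\le\sqrt2\delta$. Write $L'=UU^\top+gg^\top$ with $U=(\sqrt{1+\theta}\,v,X)$. By \eqref{eq:X}, the singular values of $U_{J\cdot}$ lie in $[1/2,2]$. The matrix $Y=U_{J\cdot}(U_{J\cdot}^\top U_{J\cdot})^{-1}$ satisfies $Y^\top U=I$ and $Y^\top g=0$. Thus $\|LY-U\|_F=\|NY\|_F\lesssim\delta$. As $U$ has $r-1$ columns, Lemma~\ref{lem:schur} gives a vector $z$ such that
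\[N':=gg^\top-zz^\top\quad\text{satisfies}\quad\|N-N'\|_F\lesssim\delta,\qquad\|N'_{\Omega^c}\|_F\lesssim\delta.\]

Now apply Lemma~\ref{lem:rows}(i) to $N'$, of rank at most two. Since $\sum_i\vartheta_i\le2.4n$, at most $8n/3$ indices have $\vartheta_i>0.9$. The three blocks therefore contain a set $\cI$ of at least $n/3$ indices with $\|N'_{\cI\cdot}\|_F\lesssim\delta$. We have $\|g_\cI\|^2\ge1/12$. Lemma~\ref{lem:schur}, applied to $zz^\top$ with $U=g$ and $Y=g_\cI/\|g_\cI\|^2$, gives $\|N'\|_F\lesssim\delta$.

Hence $\|N\|_F\lesssim\delta$ and $\|S-S'\|_F\lesssim\delta$. Finally, $S\succeq0$ and \eqref{eq:neg} give
\[\theta/4\le v^\top(S-S')v\le\frac{|S-S'|_1}{|V|}\le\frac{\sqrt{pw}}{|V|}\|S-S'\|_F\lesssim\delta\sqrt{d/p}.\]
Therefore $\delta^2\gtrsim\theta^2p/d\asymp pd/(T\ell)$.
\end{proof}

\subsection{Many weak factors}

\begin{proposition}\label{prop:weak}
Under the conditions of Theorem~\ref{thm:all}, if $d\min(Rd,p)\le cRp/\ell$ for a sufficiently small $c$, then $T\tau_R^2\gtrsim Rp/\ell^6$. The priors have residual $I$.
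\end{proposition}

\begin{proof}
Let $\zeta$ be a small absolute constant, and put
\[m=\min(R,\lfloor p/6\rfloor),\qquad\pi=\zeta/\ell,\qquad r=\lfloor10\pi m\rfloor,\qquad s'=\min\{8m(d+1)^2,p(d+1)\}.\]
For small $c$ the hypothesis gives $s'\le\zeta mp/\ell$. Take $\Sigma=I+L$ with $L=B'\sum_{j\le m}x_jv_jv_j^\top$ and $B'=\frac1{100}\sqrt{p/T}$. Here the $v_j$ are independent and uniform on $\{\pm p^{-1/2}\}^p$, and the $x_j$ are independent with the laws of Lemma~\ref{lem:moments}(i). The priors are indistinguishable by Lemma~\ref{lem:tv}(ii). The usual bound on the norm of a random sign matrix gives $\|L\|_2\le CB'\le1$ with probability $1-o(1)$. Under $\nu_0$, Markov's inequality gives $\operatorname{rank}L\le r$ with probability at least $9/10$. Under $\nu_1$, all coefficients $B'x_j$ are at least $\lambda=B'\pi/(4K^2)$.

Work under $\nu_1$ and suppose that $D_r(\Sigma)\le\lambda\sqrt m/12$, attained at $L_0+S_0$. Apply Lemma~\ref{lem:rows}(iii) to $N=L-L_0$ and the pattern of $S_0$. It shows that $L$ is within $\lambda\sqrt m/8$ of $L_0+N_{\Omega_0}\in\cC_{r,s'}$, a matrix of norm at most $2mB'$. By Lemma~\ref{lem:net}, $L$ is then within $\lambda\sqrt m/4$ of a point $F$ of a fixed set of log-cardinality at most $C(rp+s')\ell\le mp/32$.

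Fix $F$ and let $\Pi$ project onto its $m$ leading left singular vectors. If $\|L-F\|_F\le\lambda\sqrt m/4$, the Eckart--Young theorem gives $\|(I-\Pi)L\|_F\le\lambda\sqrt m/2$. Hence
\[\lambda\sum_j(1-\|\Pi v_j\|^2)\le\tr\{(I-\Pi)L\}\le\lambda m/2,\]
so $\sum_j\|\Pi v_j\|^2\ge m/2$. Gaussian linearisation of the square gives $E\exp(p\|\Pi v_j\|^2/4)\le2^{m/2}$. The last event thus has probability at most $2^{m^2/2}e^{-mp/8}\le e^{-mp/16}$. A union bound over $F$ shows that, with probability $1-o(1)$, $D_r(\Sigma)^2>m\lambda^2/144\asymp Rp/(T\ell^6)$.
\end{proof}

\section{Open problems}

Theorem~\ref{thm:all} and Theorem~\ref{thm:one}(i) leave only logarithmic gaps. The same is true of Theorem~\ref{thm:one}(ii) when $r$ is bounded or $d\ge\sqrt p$, and of Theorem~\ref{thm:one}(iii) when $r$ is bounded or $r\le d$. For one further factor at large rank and small degree, our bounds can differ by a factor up to $r\ell$. The priors of Proposition~\ref{prop:weak} do not help there, because the margin of an adjacent alternative never exceeds its weakest factor.

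For semidefinite residuals, the case $r=1$ and the sample sizes between $pd$ and $p^2$ are not settled. Our procedures search over nonconvex classes, and we do not know whether the same boundaries can be reached in polynomial time.

\end{document}
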